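\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\WS}{\mathbb{WS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\clM}{\overline{\mathcal{M}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}[1]{\mathbb{P}\{#1\}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\HS}{\mathrm{HS}}
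\newcommand{\op}{\mathrm{op}}
\newcommand{\dGH}{d_{\mathrm{GH}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Optimal approximation of multivariate and set-indexed\\ Wiener spirals in a given dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranges of multiple and set-indexed sums in $\R^d$ are known to approach generalized Wiener spirals as $d\to\infty$. We determine how close any subset of $\R^d$ can come to these limits in the Gromov--Hausdorff metric. For the $m$-variate spiral with $m$ fixed, the least distance has exact order $d^{-3/2}(\log d)^{2m-2}$. For spirals on classes of VC dimension at most a fixed $V$, its worst-case order is $d^{-1/2-1/(2V)}$. Both rates are reached, as the number of summands tends to infinity, by sums of dependent vectors that are uniformly distributed on the sphere. In contrast, multiple sums of i.i.d.\ centered, normalised and uniformly square-integrable vectors have root mean square error of order at least $d^{-1/2}$.
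\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{Wiener spiral} is the interval $[0,1]$ with the metric $|t-s|^{1/2}$. Kabluchko and Marynych~\cite{KM} identified it as the Gromov--Hausdorff limit of rescaled random walks with square-integrable steps in $\R^d$, when both the dimension and the number of steps grow. Jin, Marynych and Molchanov~\cite{JMM} extended this theorem to multiple and set-indexed sums, and introduced the following limit spaces. Let $\M$ be a non-empty class of measurable sets in a probability space $(\XX,\mathsf F,\mu)$. The Wiener spiral on $\M$ is the subset $\{\ind_A:A\in\M\}$ of $L_2(\mu)$, so that its metric is
\[
\rho_\mu(A,B)=\mu(A\triangle B)^{1/2}.
\]
We write $\clM$ for its closure. The boxes $[0,\bu]=[0,u_1]\times\dots\times[0,u_m]$ in $[0,1]^m$, with the Lebesgue measure, give the \emph{$m$-variate Wiener spiral} $\WS_m$.

The limit theorems of~\cite{JMM} come without a rate. Whatever the increments and however many there are, the range of a sum is a subset of $\R^d$. Every quantitative version of these theorems is therefore limited by the following number.

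\begin{definition}
For a compact metric space $K$ and $d\in\N$, let
\[
e_d(K):=\inf\{\dGH(Y,K): Y\subset\R^d\text{ is non-empty and compact}\},
\]
where $\dGH$ is the Gromov--Hausdorff distance.
\end{definition}

A Gaussian random projection gives $e_d(\clM)=O(d^{-1/2})$ for every Vapnik--Chervonenkis (VC) class, see~\cite[Section~9.1]{Ver}. Kahane~\cite{Kah} embedded the classical spiral into $\R^d$ with bi-Lipschitz distortion $1+O(1/d)$, whence $e_d(\WS_1)=O(1/d)$. Related embeddings of other snowflake metrics were found in~\cite{Tal,GK}. This route is closed for $m\ge2$, since $\WS_m$ then has no bi-Lipschitz embedding into any $\R^d$. Indeed, for every $k$, the squared distances between the $k+1$ boxes $[0,2^{-i}]\times[0,2^{i-k}]\times[0,1]^{m-2}$, $0\le i\le k$, all lie in $[2^{-k},2^{1-k}]$.

We find the exact order of $e_d(\WS_m)$ for every fixed $m$, including the power of the logarithm. We also find the exact worst-case order of $e_d(\clM)$ over classes of a fixed VC dimension. We are not aware of earlier work on either quantity beyond the bounds just quoted.

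The results are stated in Section~\ref{sec:setup}. Section~\ref{sec:MS} deals with $\WS_m$ by means of an explicit algebraic construction, and Section~\ref{sec:SI} deals with VC classes by means of chaining and a technique from discrepancy theory. Section~\ref{sec:sums} compares independent and dependent increments.

\section{Setup and main results}\label{sec:setup}

We write $\|\cdot\|$ for Euclidean and Hilbert norms, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms of matrices. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$ or on $V$. The VC dimension of $\M$ is the largest size of a finite set $I\subset\XX$ all of whose subsets have the form $I\cap A$ with $A\in\M$. If it is at most $V$, then Haussler's theorem~\cite{Hau} provides, for every $\mu$ and $0<\eps\le1$, an $\eps$-net of $(\M,\rho_\mu)$ of cardinality at most
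\begin{equation}\label{eq:haussler}
e(V+1)(2e)^V\eps^{-2V}.
\end{equation}
In particular, $\clM$ is compact. Nets are always subsets of the set that they approximate.

\begin{theorem}\label{thm:main}
Fix $m,V\in\N$. The following estimates hold for all $d\ge2$.
\begin{enumerate}
\item For the $m$-variate Wiener spiral,
\begin{equation}\label{eq:main-MS}
e_d(\WS_m)\asymp d^{-3/2}(\log d)^{2m-2}.
\end{equation}
\item With the supremum taken over all probability spaces and all non-empty classes $\M$ of measurable sets of VC dimension at most $V$,
\begin{equation}\label{eq:main-SI}
\sup_{\mu,\M}e_d(\clM)\asymp d^{-1/2-1/(2V)}.
\end{equation}
\end{enumerate}
\end{theorem}

The class used for the lower bound in~\eqref{eq:main-SI} depends on $d$. A single class comes within a factor $\log d$ of this bound for all $d$, see Remark~\ref{rem:single}.

To relate Theorem~\ref{thm:main} to sums, recall the two schemes of~\cite{JMM}. In both of them the increments are independent copies of a random vector $X^{(d)}$ in $\R^d$.

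\medskip\noindent
\textbf{(MS):} The increments $X(\mathbf i)$ are indexed by $\mathbf i\in\{0,\dots,n\}^m$. The normalised range consists of the points $n^{-m/2}\sum_{\mathbf i\le\bk}X(\mathbf i)$, $\bk\in\{0,\dots,n\}^m$, where the order is componentwise. The limit space is $\WS_m$.

\medskip\noindent
\textbf{(SI):} The increments $X(1),\dots,X(n)$ carry i.i.d.\ marks $U(1),\dots,U(n)$ with law $\mu$, independent of the increments. The class $\M$ has finite VC dimension and is pointwise separable, that is, its indicators are pointwise limits of sequences from a countable subclass. The normalised range consists of the points $n^{-1/2}\sum_jX(j)\ind_A(U(j))$, $A\in\M$. The limit space is $\clM$.

\medskip
Denote by $\Delta_{n,d}$ the Gromov--Hausdorff distance between the normalised range and the limit space. By~\cite[Theorem~2.1]{JMM}, $\Delta_{n,d}\to0$ in probability as $d\to\infty$ and $n=n(d)\to\infty$, provided that
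\begin{itemize}
\item[(a)] $\E X^{(d)}=0$ and $\E\|X^{(d)}\|^2=1$;
\item[(b)] the coordinates of $X^{(d)}$ are uncorrelated;
\item[(c)] the family $(\|X^{(d)}\|^2)_{d\in\N}$ is uniformly integrable;
\item[(d)] the largest variance of a coordinate of $X^{(d)}$ tends to zero.
\end{itemize}
The uniform distribution on the unit sphere satisfies (a)--(d). The next result thus shows that the independence assumptions are what keeps these schemes from the optimal rates.

\begin{proposition}\label{prop:sums}
\leavevmode
\begin{enumerate}
\item Assume (a) and (c). Consider either (MS) with arbitrary $n$, or (SI) with $n\ge2d$ and $\clM$ containing at least two points. Then $(\E\Delta_{n,d}^2)^{1/2}\ge c_0d^{-1/2}$, where $c_0>0$ does not depend on $n$ and $d$.
\item Allow the increments to depend on each other and, in (SI), on the marks. For every $d\ge2$ they can be chosen, separately for each $n$, so that each increment is uniformly distributed on the unit sphere of $\R^d$ and, almost surely,
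\[
\limsup_{n\to\infty}\Delta_{n,d}\lesssim
\begin{cases}
d^{-3/2}(\log d)^{2m-2}&\text{in (MS)},\\
d^{-1/2-1/(2V)}&\text{in (SI) with VC dimension at most }V.
\end{cases}
\]
\end{enumerate}
\end{proposition}

The proof of~\eqref{eq:main-MS} also gives the order of the best uniform approximation of the Brownian sheet covariance by kernels of rank $d$.

\begin{corollary}\label{cor:kernel}
For fixed $m\in\N$ and all $d\ge2$,
\[
\inf_{f_j,g_j}\ \sup_{\bu,\bv\in[0,1]^m}\Big|\prod_{i=1}^m\min(u_i,v_i)-\sum_{j=1}^df_j(\bu)g_j(\bv)\Big|\asymp d^{-3/2}(\log d)^{2m-2},
\]
where the infimum is over real functions on $[0,1]^m$. The order is the same if one requires $f_j=g_j$.
\end{corollary}

\begin{remark}
In one variable, the exponent $3/2$ is familiar from Gluskin's work~\cite{Glu} on widths of Sobolev classes in the uniform norm. For mixed smoothness in several variables, the usual difficulty with this norm is the power of the logarithm, see~\cite{DTU}. For instance, the uniform Kolmogorov widths of mixed Sobolev--Hilbert balls exceed their $L_2$-widths by a factor $\sqrt{\log d}$, see~\cite{BNU}. No such factor appears here: the lower bound in~\eqref{eq:main-MS} is a mean square estimate, and our construction matches it uniformly.
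\end{remark}

We shall use that $2\dGH$ is the infimum of the distortions of correspondences between the two spaces~\cite[Theorem~7.3.25]{BBI}. In particular, $e_d(K)\le\eps/2$ if a map from a dense subset of $K$ to $\R^d$ changes every distance by at most $\eps$. Both lower bounds rest on a standard rank argument; compare with the treatment of the simplex in~\cite{Alon}.

\begin{lemma}\label{lem:rank}
Let $x_1,\dots,x_N$ be points of a compact metric space $(K,\rho)$ forming a set of diameter $D>0$, and let $\mathsf D=(\rho(x_i,x_j)^2)_{i,j\le N}$. Then
\[
e_d(K)\ge\frac1{8DN}\min_{\rank L\le d+2}\|\mathsf D-L\|_\HS.
\]
\end{lemma}

\begin{proof}
The choice $L=0$ shows that the right-hand side is at most $D/8$, so assume that $e_d(K)<\eps\le D$. There are $y_i\in\R^d$ with $|\|y_i-y_j\|-\rho(x_i,x_j)|\le2\eps$. The matrix $L$ with entries $\|y_i\|^2+\|y_j\|^2-2\langle y_i,y_j\rangle$ has rank at most $d+2$. Every entry of $\mathsf D-L$ is at most $2\eps(2D+2\eps)\le8D\eps$ in absolute value. Let $\eps\downarrow e_d(K)$.
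\end{proof}

By the Eckart--Young theorem, the squared Hilbert--Schmidt distance from a matrix to the matrices of rank at most $r$ is the sum of its squared singular values with the $r$ largest omitted.

\section{Proof: Multiple sums}\label{sec:MS}

Put $f_{\bu,\bv}:=\ind_{[0,\bu]}-\ind_{[0,\bv]}$ and
\[
\eps_k:=2^{-3k/2}k^{(m-1)/2},\qquad k\in\N.
\]
The main step is the following estimate, in which the error is measured by the ordinary distance between $\bu$ and $\bv$.

\begin{theorem}\label{thm:core}
For every $k\in\N$ there is a linear map $T_k$ from $L_2([0,1]^m)$ to a Euclidean space of dimension $\lesssim2^kk^{m-1}$, depending on finitely many Haar coefficients, such that
\begin{equation}\label{eq:core}
\big|\|T_kf_{\bu,\bv}\|^2-\|f_{\bu,\bv}\|^2\big|\lesssim\eps_k\|\bu-\bv\|_\infty^{1/2}+\eps_k^2,\qquad\bu,\bv\in[0,1]^m.
\end{equation}
\end{theorem}

As is customary in the theory of widths~\cite{DTU}, we keep the coarse Haar coefficients and compress the finer ones. At each relevant scale there are about $k^{m-1}$ shapes of dyadic boxes, and every shape may contribute an error. The point of the construction is to use a different compression for each shape, governed by a Reed--Solomon code, so that any given pair $\bu,\bv$ is affected by only a few shapes.

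We need many orthonormal systems that are almost orthogonal to each other. Their construction from exponential sums is classical, see for example~\cite{Kas}. For a word $\alpha\in\{0,1\}^b$, let
\[
P_\alpha(t):=\alpha_1t+\alpha_2t^2+\dots+\alpha_bt^b.
\]
If $\alpha\ne\alpha'$, then over any field $P_\alpha-P_{\alpha'}$ is non-constant and has degree at most $b$.

\begin{lemma}\label{lem:weil}
Let $b,M\in\N$. There are unit vectors $\psi(\alpha,\gamma)\in\R^{8M}$, where $\alpha\in\{0,1\}^b$ and $\gamma\in\{1,\dots,M\}$, such that $\psi(\alpha,1),\dots,\psi(\alpha,M)$ are orthogonal for every $\alpha$, and
\[
|\langle\psi(\alpha,\gamma),\psi(\alpha',\gamma')\rangle|\le bM^{-1/2}\qquad\text{whenever }\alpha\ne\alpha'.
\]
\end{lemma}

\begin{proof}
Take a prime $p$ with $2M<p\le4M$, and define
\[
\psi(\alpha,\gamma):=p^{-1/2}\big(\exp\big(2\pi\mathrm i(\gamma x+xP_\alpha(x))/p\big)\big)_{x\in\FF_p}\in\mathbb C^p=\R^{2p}\subset\R^{8M}.
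\]
The inner product of two distinct such vectors is the real part of $p^{-1}\sum_x\exp(2\pi\mathrm ig(x)/p)$ for a polynomial $g$ over $\FF_p$. If $\alpha=\alpha'$, then $\deg g=1$ and the sum vanishes. Otherwise $2\le\deg g\le b+1$. If $\deg g<p$, Weil's theorem~\cite[Theorem~5.38]{LN} bounds the modulus of the sum by $(\deg g-1)\sqrt p\le b\sqrt p$. If $\deg g\ge p$, then $b\ge p-1\ge\sqrt p$, and the same bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $c$ be the least integer with $2^c\ge2^m(3k+1)^{m-1}$, so that $2^c\lesssim k^{m-1}$. For bounded $k$ one can take $T_k=0$. Hence we assume that
\begin{equation}\label{eq:c}
c\le k/(2m)-1.
\end{equation}

\emph{The Haar expansion.} Dyadic intervals are half-open, except that the point $1$ is added to the last interval of each generation. The Haar basis of $L_2([0,1])$ contains, for each $r\ge0$, one function for every dyadic interval of length $2^{-r}$. It also contains the constant function, to which we give the index $r=*$. In numerical expressions $*$ counts as $0$.

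A \emph{shape} is a vector $\br\in\{*,0,1,\dots\}^m$, and its \emph{level} is $\ell=r_1+\dots+r_m$. There are at most $2^m(\ell+1)^{m-1}$ shapes of level $\ell$. The $2^\ell$ dyadic boxes $R$ with sides $2^{-r_1},\dots,2^{-r_m}$ partition the cube, and each of them supports one tensor product Haar function $h_{\br,R}$ of shape $\br$. Together these functions form an orthonormal basis. The coefficient $\langle\ind_{[0,\bu]},h_{\br,R}\rangle$ vanishes unless $\bu\in R$. In the latter case denote it by $a_\br(\bu)$, and note that $|a_\br(\bu)|\le2^{-\ell/2}$.

The map $T_k$ sends different shapes to mutually orthogonal spaces. Thus both the dimension and the error in~\eqref{eq:core} are sums over shapes. On the levels $\ell\le k$ let $T_k$ be the identity. This requires $\lesssim2^kk^{m-1}$ dimensions and causes no error. On the levels $\ell>3k$ let $T_k=0$. This causes an error
\begin{equation}\label{eq:tail}
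\lesssim\sum_{\ell>3k}(\ell+1)^{m-1}2^{-\ell}\lesssim\eps_k^2.
\end{equation}

\emph{Addresses of boxes.} Fix a level $\ell=k+j$ with $1\le j\le2k$, and put
\[
b:=\lceil5j/4\rceil,\qquad M:=2^{\ell-b-c}.
\]
Here $\ell-b-c\ge k/2-1-c\ge0$ by~\eqref{eq:c}. A box of shape $\br$ is determined by $\ell$ binary digits, namely the first $r_i$ digits of the $i$th coordinate for each $i$. Arrange them in one word, coordinate after coordinate and most significant digit first, \emph{starting with a coordinate for which $r_i$ is largest}. Cut this word into three consecutive words of lengths $b$, $c$ and $\ell-b-c$. For the box containing $\bu$, denote them by $\alpha_\br(\bu)$, $\beta_\br(\bu)$ and $\gamma_\br(\bu)$.

Say that two shapes of level $\ell$ have the same \emph{type} if they have the same functions $\alpha_\br$ and $\beta_\br$. We claim that
\begin{equation}\label{eq:types}
\text{the number of types at level }k+j\text{ is }\lesssim j^{m-1}.
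\end{equation}
If $b+c\le\ell/m$, the first $b+c$ letters are the leading digits of a single coordinate, so there are at most $m$ types. Otherwise~\eqref{eq:c} gives $b>\ell/(2m)$, that is, $\ell<4mj$, and even the number of shapes is $\lesssim j^{m-1}$.

The sets on which $\alpha_\br$ is constant are the cells of a dyadic grid with sides at least $2^{-b}$. Number the cells by their $m$ integer coordinates, and let $\chi_\br(\bu)\in\{0,1\}^m$ be the parities of these coordinates for the cell containing $\bu$. Distinct cells with equal parities are separated by a whole cell in some direction. Therefore,
\begin{equation}\label{eq:separation}
\alpha_\br(\bu)\ne\alpha_\br(\bv),\quad\chi_\br(\bu)=\chi_\br(\bv)\qquad\Longrightarrow\qquad\|\bu-\bv\|_\infty\ge2^{-b}.
\end{equation}

\emph{The compression.} Identify the words of length $c$ with the elements of the field $\FF$ of order $2^c$, and the words of length $\ell-b-c$ with $1,\dots,M$. By the choice of $c$, we can assign distinct elements $t_\br\in\FF$ to the shapes of level $\ell$. Writing $\mathsf e$ for standard basis vectors, put
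\[
w_\br(\bu):=\mathsf e_{\chi_\br(\bu)}\otimes\mathsf e_{\beta_\br(\bu)+P_{\alpha_\br(\bu)}(t_\br)}\otimes\psi(\alpha_\br(\bu),\gamma_\br(\bu))\in\R^{2^m}\otimes\R^{\FF}\otimes\R^{8M}.
\]
This unit vector depends only on the box $R$ of shape $\br$ that contains $\bu$, and we define $T_kh_{\br,R}:=w_\br(\bu)$. One shape uses $2^{m+3}2^{\ell-b}\lesssim2^{k-j/4}$ dimensions. Summing over the $\lesssim k^{m-1}$ shapes of each level, and then over $j$, gives the required bound on the dimension.

\emph{The error.} Fix $\bu$ and $\bv$. If they lie in the same box of shape $\br$, this shape causes no error. Otherwise its contribution to $\|T_kf_{\bu,\bv}\|^2-\|f_{\bu,\bv}\|^2$ equals
\begin{equation}\label{eq:one-shape}
-2a_\br(\bu)a_\br(\bv)\langle w_\br(\bu),w_\br(\bv)\rangle.
\end{equation}
Write $\alpha,\beta,\gamma,\chi$ for the data of $\bu$ and $\alpha',\beta',\gamma',\chi'$ for those of $\bv$. If $\alpha=\alpha'$, then $\beta\ne\beta'$ or $\gamma\ne\gamma'$, so the second or the third tensor factors are orthogonal. Hence~\eqref{eq:one-shape} vanishes unless
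\begin{equation}\label{eq:collision}
\alpha\ne\alpha',\qquad\chi=\chi',\qquad(P_\alpha-P_{\alpha'})(t_\br)=\beta'-\beta.
\end{equation}
Within one type, the words $\alpha,\alpha',\beta,\beta'$ do not depend on $\br$. So at most $b$ shapes of each type satisfy~\eqref{eq:collision}, because their labels $t_\br$ are distinct roots of the same non-zero polynomial of degree at most $b$. For each of them, Lemma~\ref{lem:weil} bounds the modulus of~\eqref{eq:one-shape} by $2^{1-\ell}bM^{-1/2}$. Moreover, if there is any such shape, then $1\le2^{b/2}\|\bu-\bv\|_\infty^{1/2}$ by~\eqref{eq:separation}. In view of~\eqref{eq:types}, the error of the whole level is
\begin{align*}
&\lesssim j^{m-1}b^2\,2^{-\ell}M^{-1/2}\,2^{b/2}\|\bu-\bv\|_\infty^{1/2}
=j^{m-1}b^2\,2^{-3\ell/2+b+c/2}\|\bu-\bv\|_\infty^{1/2}\\
&\lesssim j^{m+1}2^{-j/4}\,\eps_k\|\bu-\bv\|_\infty^{1/2}.
\end{align*}
Summing over $j$ and adding~\eqref{eq:tail} proves~\eqref{eq:core}.
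\end{proof}

Near the coordinate hyperplanes, $\|\bu-\bv\|_\infty^{1/2}$ can be much larger than the spiral distance $\|f_{\bu,\bv}\|$. We therefore apply Theorem~\ref{thm:core} separately on the boxes $\prod_i[2^{-a_i},2^{1-a_i}]$, $\ba\in\N^m$, which tile the cube up to a null set. Put $s(\ba):=a_1+\dots+a_m$ and
\[
(J_\ba f)(x):=f\big(2^{-a_1}(1+x_1),\dots,2^{-a_m}(1+x_m)\big),\qquad x\in[0,1]^m.
\]
Then $\|f\|^2=\sum_\ba2^{-s(\ba)}\|J_\ba f\|^2$.

\begin{lemma}\label{lem:whitney}
For all $\ba\in\N^m$ and $\bu,\bv\in[0,1]^m$ there are $\bu',\bv'\in[0,1]^m$ such that $J_\ba f_{\bu,\bv}=f_{\bu',\bv'}$ almost everywhere and $\|\bu'-\bv'\|_\infty\le2^{s(\ba)}\|f_{\bu,\bv}\|^2$.
\end{lemma}

\begin{proof}
Call $\bu$ \emph{active} if $u_i\ge2^{-a_i}$ for all $i$. In this case $J_\ba\ind_{[0,\bu]}=\ind_{[0,\pi(\bu)]}$, where $\pi(\bu)_i:=\min(1,2^{a_i}u_i-1)$. Otherwise $J_\ba\ind_{[0,\bu]}=0$. If $\bu$ is active and $u_i\ge v_i$, then the part of $[0,\bu]$ where the $i$th coordinate exceeds $v_i$ lies outside $[0,\bv]$, so that
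\begin{equation}\label{eq:slab}
\|f_{\bu,\bv}\|^2\ge(u_i-v_i)\prod_{l\ne i}u_l\ge2^{-s(\ba)}\,2^{a_i}(u_i-v_i).
\end{equation}
If both points are active, take $\bu'=\pi(\bu)$ and $\bv'=\pi(\bv)$, and apply~\eqref{eq:slab} in every coordinate, exchanging the points when needed. If only $\bu$ is active, choose $i$ with $v_i<2^{-a_i}$. Take $\bu'=\pi(\bu)$, and obtain $\bv'$ from $\bu'$ by replacing the $i$th coordinate with zero. Then $\|\bu'-\bv'\|_\infty=u_i'\le2^{a_i}(u_i-v_i)$, and~\eqref{eq:slab} applies again. The case where only $\bv$ is active is symmetric. If neither point is active, take $\bu'=\bv'$.
\end{proof}

We can now prove the upper bound in~\eqref{eq:main-MS}. For $s\le4k$ let $k_s:=k-\lfloor s/6\rfloor\ge1$, and note that $\eps_{k_s}\le2^{s/4}\eps_k$. Define
\[
Tf:=\bigoplus_{\ba:\,s(\ba)\le4k}2^{-s(\ba)/2}\,T_{k_{s(\ba)}}J_\ba f.
\]
At most $s^{m-1}$ vectors $\ba$ have $s(\ba)=s$. So the target space has dimension
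\[
\lesssim\sum_{s\ge1}s^{m-1}2^{k-s/6}k^{m-1}\lesssim2^kk^{m-1}.
\]
For $f=f_{\bu,\bv}$, Theorem~\ref{thm:core} and Lemma~\ref{lem:whitney} give
\begin{align*}
\big|\|Tf\|^2-\|f\|^2\big|
&\lesssim\sum_{s\le4k}s^{m-1}2^{-s}\big(2^{3s/4}\eps_k\|f\|+2^{s/2}\eps_k^2\big)+\sum_{s>4k}s^{m-1}2^{-s}\\
&\lesssim\eps_k\|f\|+\eps_k^2.
\end{align*}
It follows that $|\|Tf\|-\|f\||\lesssim\eps_k$. Indeed, this is clear if $\|Tf\|+\|f\|\le\eps_k$, and otherwise we divide by $\|Tf\|+\|f\|$. For large $d$, choose $k$ with $2^k\asymp d/(\log d)^{m-1}$ so that the dimension does not exceed $d$. For bounded $d$, take $T=0$. We obtain a linear map $T$ into $\R^d$ with
\begin{equation}\label{eq:T-MS}
\sup_{\bu,\bv\in[0,1]^m}\big|\|Tf_{\bu,\bv}\|-\|f_{\bu,\bv}\|\big|\lesssim d^{-3/2}(\log d)^{2m-2}.
\end{equation}
The map $\ind_{[0,\bu]}\mapsto T\ind_{[0,\bu]}$ proves the upper bound.

For the lower bound we may assume that $d$ is large, since $e_d$ is non-increasing in $d$. Consider the $N=n^m$ points of the grid $\{1/n,2/n,\dots,1\}^m$ and the matrix $\Gamma=(\prod_i\min(u_i,v_i))_{\bu,\bv}$ indexed by them. The eigenvalues of $(\min(i,j))_{i,j\le n}$ are
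\[
\Big(2\sin\frac{(2l-1)\pi}{4n+2}\Big)^{-2}\ge\frac{n^2}{\pi^2l^2},\qquad l=1,\dots,n.
\]
The matrix $N^{-1}\Gamma$ is the $m$th tensor power of $n^{-2}(\min(i,j))_{i,j\le n}$. Thus its eigenvalue with index $(l_1,\dots,l_m)$ is at least $\pi^{-2m}(l_1\cdots l_m)^{-2}$. The number of indices with $l_1\cdots l_m\le n$ is of order $n(\log n)^{m-1}$. Choose $n\asymp d/(\log d)^{m-1}$ so that this number is at least $2d+4$. The Eckart--Young theorem yields
\begin{equation}\label{eq:HS}
\frac1N\min_{\rank L\le d+4}\|\Gamma-L\|_\HS\ge\frac{\sqrt d}{\pi^{2m}n^2}\gtrsim d^{-3/2}(\log d)^{2m-2}.
\end{equation}
The matrix of squared spiral distances between the grid points differs from $-2\Gamma$ by a matrix of rank at most two. Since $\WS_m$ has diameter one, Lemma~\ref{lem:rank} completes the proof of~\eqref{eq:main-MS}.

The lower bound in Corollary~\ref{cor:kernel} also follows from~\eqref{eq:HS}. For its upper bound, use the kernel $\langle T\ind_{[0,\bu]},T\ind_{[0,\bv]}\rangle$, apply~\eqref{eq:T-MS} to the pairs $(\bu,\bv)$, $(\bu,\mathbf0)$ and $(\bv,\mathbf0)$, and polarise.

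\section{Proof: Set-indexed sums}\label{sec:SI}

The upper bound in~\eqref{eq:main-SI} uses only the entropy estimate~\eqref{eq:haussler}. To avoid a logarithmic loss, we need a linear map into $\R^d$ that preserves the lengths of about $d^2$ vectors with relative error $O(d^{-1/2})$, and the lengths of further vectors with slowly growing errors.

This is Lemma~\ref{lem:JL} below. For equal tolerances it amounts to the sharp form of the Johnson--Lindenstrauss lemma conjectured by Larsen and Nelson and proved by Jain~\cite{Jain}. A bipartite version was obtained earlier by Alon and Klartag~\cite{AK}, who used Gaussian correlation inequalities. Since we need unequal tolerances, we give a full proof. It applies the partial colouring argument of Rothvoss~\cite{Rot} with the cube replaced by a ball in the operator norm.

We use two facts about a standard Gaussian vector $G$ in a Euclidean space. The Khatri--\v Sid\'ak inequality~\cite{Kha,Sid} states that
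\begin{equation}\label{eq:sidak}
\Prob{G\in\mathcal C\cap\mathcal L}\ge\Prob{G\in\mathcal C}\,\Prob{G\in\mathcal L}
\end{equation}
for a closed symmetric convex set $\mathcal C$ and a symmetric slab $\mathcal L$. The concentration inequality from~\cite{Mau} states that, for a non-empty closed set $\mathcal C$ and $t>0$,
\begin{equation}\label{eq:conc}
\Prob{G\in\mathcal C}\,\Prob{\dist(G,\mathcal C)\ge t}\le e^{-t^2/4}.
\end{equation}

\begin{lemma}\label{lem:step}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, let $(z_i)$ be a countable family in $\R^n$, and let $\lambda_i\ge1$ satisfy $\sum_ie^{-\lambda_i^2/2}\le n^2/64$. Then there is a linear map $\Lambda:\R^n\to\R^n$ of rank at most $(1-1/1800)n$ such that
\[
\big|\|\Lambda z_i\|^2-\|z_i\|^2\big|\le5\lambda_in^{-1/2}\|z_i\|^2\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector in the space of symmetric $n\times n$ matrices with the Hilbert--Schmidt norm. Recall that $\|G\|_\HS/n\to1/\sqrt2$ and $\|G\|_\op/\sqrt n\to\sqrt2$ in probability. Consider the sets of symmetric matrices
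\[
\mathcal K:=\{F:|\langle Fz_i,z_i\rangle|\le\lambda_i\|z_i\|^2\text{ for all }i\},\qquad\mathcal B:=\{F:\|F\|_\op\le\sqrt n/5\}.
\]
The variable $\langle Gz_i,z_i\rangle$ is centered Gaussian with variance $\|z_i\|^4$. So the $i$th slab in the definition of $\mathcal K$ has probability at least $1-e^{-\lambda_i^2/2}\ge\exp(-2e^{-\lambda_i^2/2})$. Iterating~\eqref{eq:sidak}, we get
\begin{equation}\label{eq:K}
\Prob{G\in\mathcal K\cap\mathcal C}\ge e^{-n^2/32}\,\Prob{G\in\mathcal C}
\end{equation}
for every closed symmetric convex set $\mathcal C$.

Let $r:=\lfloor n/900\rfloor$. By the usual volume argument, the set of $n\times r$ matrices with orthonormal columns has a $(1/100)$-net $\mathcal N$ in the operator norm with at most $201^{nr}\le e^{n^2/150}$ elements. For $\Theta\in\mathcal N$ put
\[
\mathcal C_\Theta:=\{F:\|F\|_\op\le3\sqrt n,\ \|\Theta^\top F\Theta\|_\op\le\sqrt n/10\}.
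\]
The matrix $\Theta^\top G\Theta$ is a standard Gaussian symmetric $r\times r$ matrix, and $3\sqrt r\le\sqrt n/10$. Hence $\Prob{G\in\mathcal C_\Theta}\ge1/2$ for large $n$, uniformly in $\Theta$. By~\eqref{eq:conc} and~\eqref{eq:K},
\[
\Prob{\dist(G,\mathcal K\cap\mathcal C_\Theta)\ge n/2\text{ for some }\Theta\in\mathcal N}
\le2\exp\Big(\frac{n^2}{150}+\frac{n^2}{32}-\frac{n^2}{16}\Big)\to0.
\]
For large $n$ we can therefore fix a realisation of $G$ such that $\|G\|_\HS\ge0.7n$ and $\dist(G,\mathcal K\cap\mathcal C_\Theta)<n/2$ for all $\Theta\in\mathcal N$. Let $E$ be the point of $\mathcal K\cap\mathcal B$ nearest to $G$. Since $\|E\|_\HS\le n/5$, we have $\|G-E\|_\HS\ge n/2$.

We claim that more than $r$ eigenvalues of $E$, counted with multiplicity, equal $\pm\sqrt n/5$. If not, the corresponding eigenspaces lie in the range of an $n\times r$ matrix $\Theta_1$ with orthonormal columns. Choose $\Theta\in\mathcal N$ within distance $1/100$ of $\Theta_1$, and $F\in\mathcal K\cap\mathcal C_\Theta$ with $\|G-F\|_\HS<n/2$. Then
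\[
\|\Theta_1^\top F\Theta_1\|_\op\le\sqrt n/10+6\sqrt n/100<\sqrt n/5.
\]
Thus the compact set of unit vectors $x$ with $|\langle Fx,x\rangle|\ge\sqrt n/5$ does not meet these eigenspaces. On this set, $|\langle Ex,x\rangle|$ is therefore bounded by a number smaller than $\sqrt n/5$. For small $t>0$, the matrix $E_t:=(1-t)E+tF$ then satisfies $|\langle E_tx,x\rangle|\le\sqrt n/5$ on this set, and it does so for all other unit vectors by convexity. Hence $E_t\in\mathcal K\cap\mathcal B$. But $E_t$ is closer to $G$ than $E$ is, a contradiction.

Since $\mathcal K\cap\mathcal B$ is symmetric, we may replace $E$ with $-E$ and assume that at least $n/1800$ eigenvalues equal $-\sqrt n/5$. The matrix $I+5n^{-1/2}E$ is positive semidefinite, and its square root $\Lambda$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:JL}
Let $d\ge n_0$, let $(z_i)$ be a countable family in a finite-dimensional Euclidean space $H$, and let $\lambda_i\ge1$ satisfy $\sum_ie^{-\lambda_i^2/2}\le d^2/64$. Then there is a linear map $\Lambda:H\to\R^d$ such that, with an absolute constant $C$,
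\[
\big|\|\Lambda z_i\|^2-\|z_i\|^2\big|\le\big(e^{C\lambda_i/\sqrt d}-1\big)\|z_i\|^2\le d^{-1/2}e^{C\lambda_i}\|z_i\|^2\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
As long as the dimension exceeds $d$, apply Lemma~\ref{lem:step} to the current images of the $z_i$, with the same $\lambda_i$, and pass to the range of the resulting map. The dimensions $n_1>n_2>\dots$ in which the lemma is applied exceed $d$ and decrease at least geometrically. So $5\sum_tn_t^{-1/2}\le Cd^{-1/2}$. Step $t$ multiplies the squared length of the $i$th vector by some $1+\theta_t$ with $|\theta_t|\le5\lambda_in_t^{-1/2}$. The first inequality now follows from $|\prod_t(1+\theta_t)-1|\le\exp(\sum_t|\theta_t|)-1$, and the second from the convexity of the exponential.
\end{proof}

\begin{theorem}\label{thm:hilbert}
Let $K$ be a subset of diameter at most one of a real Hilbert space $H$. Suppose that, for some $C_0,\nu>0$ and all $0<\eps\le1$, it has an $\eps$-net of cardinality at most $C_0\eps^{-\nu}$. Then for every $d\in\N$ there is a linear map $T:H\to\R^d$ such that
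\[
\sup_{x,y\in K}\big|\|Tx-Ty\|-\|x-y\|\big|\le C(C_0,\nu)\,d^{-1/2-1/\nu}.
\]
Moreover, $T$ factors through the orthogonal projection onto the span of a finite subset of $K$.
\end{theorem}

\begin{proof}
In this proof the implicit constants depend on $C_0$ and $\nu$. For bounded $d$ take $T=0$. It is therefore enough to construct a map into $\R^{2d}$ when $d\ge\max(C_0,n_0)$. Put
\[
\delta:=(C_0/d)^{1/\nu},\qquad\eta:=\delta d^{-1/2}.
\]
Let $\Pi_0$ be the orthogonal projection onto the span of a $\delta$-net of $K$ with at most $d$ points. Let $\Pi_1$ be the orthogonal projection onto the span of this net together with a finite $\eta$-net, and let $Q:=\Pi_1-\Pi_0$. We look for $T$ in the form $Tx=(\Pi_0x,\Lambda Qx)$, where $\Lambda$ maps the finite-dimensional range of $Q$ to $\R^d$. If $w\in K-K$, then $\|w-\Pi_1w\|\le2\eta$ and $\|\Pi_1w\|^2=\|\Pi_0w\|^2+\|Qw\|^2$. Consequently,
\[
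\big|\|Tw\|-\|w\|\big|\le2\eta+\big|\|\Lambda Qw\|-\|Qw\|\big|.
\]
Write $\mathcal E(x,y):=\langle\Lambda x,\Lambda y\rangle-\langle x,y\rangle$. It suffices to find $\Lambda$ such that
\begin{equation}\label{eq:goal}
|\mathcal E(z,z)|\lesssim\eta\|z\|\qquad\text{for all }z\in Z:=Q(K-K).
\end{equation}

Let $\delta_j:=2^{1-j}\delta$ for $j\ge0$. All points of $Z$ have norm at most $\delta_0$. Applying $Q$ to the differences of the points of a $2^{-j}\delta$-net of $K$, we obtain a $\delta_j$-net $Z_j$ of $Z$ with at most $d^24^{\nu j}$ points. For $j\ge1$, assign to each $z\in Z_j$ a parent $z'\in Z_{j-1}$ with $\|z-z'\|\le\delta_{j-1}$.

We apply Lemma~\ref{lem:JL} to the following family. For each $j\ge0$ and $z\in Z_j$ it contains $z$. If $j\ge1$ and $z\ne\pm z'$, it also contains the two vectors
\[
\frac{z-z'}{\|z-z'\|}\pm\frac{z+z'}{\|z+z'\|}.
\]
These vectors receive the tolerance $\lambda_j:=C_1\sqrt{j+1}$, where $C_1=C_1(\nu)\ge1$ is so large that $3\sum_{j\ge0}4^{\nu j}e^{-\lambda_j^2/2}\le1/64$. The lemma and polarisation give a map $\Lambda$ such that, for $z\in Z_j$,
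\begin{equation}\label{eq:links}
|\mathcal E(z,z)|\le\theta_j\|z\|^2,\qquad|\mathcal E(z-z',z+z')|\le\theta_j\|z-z'\|\,\|z+z'\|,
\end{equation}
the second bound being for $j\ge1$. Here $\theta_j:=d^{-1/2}e^{C\lambda_j}\lesssim d^{-1/2}2^{j/2}$.

By continuity, it is enough to check~\eqref{eq:goal} for $z\in Z_J$ with arbitrary $J$. Let $z_J=z,z_{J-1},\dots,z_0$ be the successive parents, so that $\|z-z_j\|\le2\delta_j$. Let $i$ be the largest index in $\{0,\dots,J\}$ with $\|z\|\le\delta_i$. Either $i=J$ or $\delta_i<2\|z\|$, and in both cases $\|z_j\|\le5\|z\|$ for $i\le j\le J$. The identity
\[
\mathcal E(z,z)=\mathcal E(z_i,z_i)+\sum_{j=i+1}^J\mathcal E(z_j-z_{j-1},z_j+z_{j-1})
\]
and~\eqref{eq:links} now yield
\[
|\mathcal E(z,z)|\le25\theta_i\delta_i\|z\|+10\|z\|\sum_{j>i}\theta_j\delta_{j-1}\lesssim\eta\|z\|\sum_{j\ge0}2^{-j/2}.
\]
This is~\eqref{eq:goal}.
\end{proof}

By~\eqref{eq:haussler}, Theorem~\ref{thm:hilbert} applies to $K=\{\ind_A:A\in\M\}$ with $\nu=2V$ and with $C_0$ depending only on $V$. This proves the upper bound in~\eqref{eq:main-SI}.

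For the lower bound, let $q$ be the least power of two with $q^V\ge2d+4$. Let $\XX$ be the projective space of dimension $V$ over $\FF_q$ with the uniform probability measure, and let $\M$ be the class of its hyperplanes. The number of points and the number of hyperplanes both equal $N=1+q+\dots+q^V\in[q^V,2q^V]$.

The VC dimension of $\M$ is at most $V$. Indeed, $V+1$ shattered points would lie in a common hyperplane, so one of them would belong to the span of the others. No hyperplane then contains the others without containing that point.

Each hyperplane has exactly $q^{V-1}$ points outside any other hyperplane. So the spiral on $\M$ is a regular simplex with $N$ vertices and edge length $D$, where $D^2=2q^{V-1}/N\ge1/q$. Its matrix of squared distances has the eigenvalues $(N-1)D^2$ and $-D^2$. Since $N-d-2\ge N/2$, Lemma~\ref{lem:rank} gives
\[
e_d(\clM)\ge\frac{D^2\sqrt{N/2}}{8DN}\gtrsim q^{-(V+1)/2}\gtrsim d^{-1/2-1/(2V)}.
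\]
The proof of Theorem~\ref{thm:main} is complete.

\begin{remark}\label{rem:single}
Take the disjoint union of the above spaces for $q=2^l$, $l\ge1$, give the $l$th of them total mass $1/(l(l+1))$, and let $\M$ consist of all their hyperplanes. The same argument shows that the VC dimension is at most $V$. The $l$th simplex is now scaled by a factor of order $1/l$. So this single class satisfies $e_d(\clM)\gtrsim d^{-1/2-1/(2V)}/\log d$ for all $d\ge2$.
\end{remark}

\section{Proof: Independent and dependent increments}\label{sec:sums}

\begin{proof}[Proof of Proposition~\ref{prop:sums}, part 1]
Let $D\in(0,1]$ be the diameter of the limit space. In this proof the constants may depend on $D$ and on the rate of uniform integrability in (c).

In (MS), let $W_1,\dots,W_N$ be the $N=(n+1)^m-1\ge n^m$ increments with non-zero index, and put $\sigma:=D=1$. If $N<2d$, the range has at most $2d$ points, whereas $\WS_m$ contains $2d+1$ points at mutual distances at least $(2d)^{-1/2}$. Then $2\Delta_{n,d}\ge(2d)^{-1/2}$, so we may assume that $N\ge2d$. In (SI), take $A,B\in\M$ with $\sigma^2:=\mu(A\triangle B)\ge D^2/2$, and put $N:=n$ and $W_i:=X(i)(\ind_A-\ind_B)(U(i))$.

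In both cases, $Z:=N^{-1}\|\sum_iW_i\|^2$ has mean $\sigma^2$. Also, $\sqrt Z$ does not exceed the diameter of the normalised range, which is at most $D+2\Delta_{n,d}$. Hence
\begin{equation}\label{eq:diam}
\E|Z-\sigma^2|=2\E(Z-\sigma^2)_+\le2(D^2-\sigma^2)+8\E(\Delta_{n,d}+\Delta_{n,d}^2).
\end{equation}

Let $h:=\lfloor N/2\rfloor\ge d$, let $(W_i')$ be an independent copy of $(W_i)$, and put $Y_i:=W_i-W_i'$. Form four copies of $NZ$ by replacing $W_i$ with $W_i'$ on neither, one or both of the blocks $\{1,\dots,h\}$ and $\{h+1,\dots,2h\}$. Their alternating sum equals $2\sum_{i\le h<j\le2h}\langle Y_i,Y_j\rangle$. The $Y_i$ are independent and symmetric, so two applications of Khinchin's inequality give
\begin{equation}\label{eq:khin}
2N\,\E|Z-\sigma^2|\ge\E\Big|\sum_{i\le h<j\le2h}\langle Y_i,Y_j\rangle\Big|\ge\frac12\,\E\Big(\sum_{i\le h<j\le2h}\langle Y_i,Y_j\rangle^2\Big)^{1/2}.
\end{equation}
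We have $\E\|Y_i\|^2\ge D^2$. By (c), there is $\kappa$, not depending on $d$, $A$ or $B$, such that $\tilde Y_i:=Y_i\ind_{\{\|Y_i\|\le\kappa\}}$ satisfies $\E\|\tilde Y_i\|^2\ge D^2/2$. If $\Sigma$ is the covariance matrix of $\tilde Y_1$, then
\[
\tau:=\E\langle\tilde Y_1,\tilde Y_2\rangle^2=\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/d\gtrsim1/d.
\]
The variable $R:=\sum_{i\le h<j\le2h}\langle\tilde Y_i,\tilde Y_j\rangle^2$ has mean $h^2\tau$. Terms with disjoint indices are independent, and $h\tau\gtrsim1$, so $\E R^2\le h^4\tau^2+2h^3\kappa^4\tau\lesssim(\E R)^2$. By H\"older's inequality,
\[
\E R^{1/2}\ge(\E R)^{3/2}(\E R^2)^{-1/2}\gtrsim h\sqrt\tau\gtrsim Nd^{-1/2}.
\]
Together with~\eqref{eq:khin}, this gives $\E|Z-\sigma^2|\gtrsim d^{-1/2}$. Since $\sigma$ can be taken arbitrarily close to $D$, \eqref{eq:diam} implies that $\E(\Delta_{n,d}+\Delta_{n,d}^2)\gtrsim d^{-1/2}$. The claim follows from $\E\Delta_{n,d}\le(\E\Delta_{n,d}^2)^{1/2}$.
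\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sums}, part 2]
Take the map $T$ from~\eqref{eq:T-MS} or from Theorem~\ref{thm:hilbert}, with values in $\R^{d-1}$; for $d=2$ take $T=0$. It has the form $Tf=\int f\phi\,\mathrm d\mu$, where $\phi$ takes finitely many values in $\R^{d-1}$. In (MS), $\phi$ is constant on the cells of a dyadic grid.

In (MS), let $N:=n^m$, let $\xi_j$ run through the points $\mathbf i/n$, $\mathbf i\in\{0,\dots,n\}^m$, and let $\M$ be the class of boxes $[0,\bu]$. In (SI), let $N:=n$ and $\xi_j:=U(j)$. Put $x_j:=N^{-1/2}\phi(\xi_j)$. Only large $n$ matter, and for them $\|x_j\|\le1$. As $n\to\infty$,
\begin{equation}\label{eq:GC}
\sup_{A\in\M}\Big\|N^{-1/2}\sum_jx_j\ind_A(\xi_j)-T\ind_A\Big\|\to0.
\end{equation}
In (MS) this is the convergence of Riemann sums. In (SI) it holds almost surely by the Vapnik--Chervonenkis uniform law of large numbers, applied on each set where $\phi$ is constant.

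Since $\M$ has finite VC dimension, the discrepancy bound of~\cite{MWW} provides signs $s_j\in\{-1,1\}$, depending on $n$, with
\[
\sup_{A\in\M}\Big|\sum_js_j\ind_A(\xi_j)\Big|=o(\sqrt N).
\]
The signs can be chosen as a function of the trace of $\M$ on the index set, and hence measurably. Consider the unit vectors
\[
y_j:=\big(x_j,\,s_j(1-\|x_j\|^2)^{1/2}\big)\in\R^d.
\]
Their last coordinates differ from $s_j$ by a total of at most $\sum_j\|x_j\|^2=O(1)$. By~\eqref{eq:GC}, the sums $N^{-1/2}\sum_jy_j\ind_A(\xi_j)$ therefore converge to $(T\ind_A,0)$ uniformly in $A\in\M$. So the increments $y_j$ satisfy the asserted bound on $\limsup_n\Delta_{n,d}$. Finally, apply to all $y_j$ a single Haar distributed orthogonal matrix, independent of the marks. This leaves the metric of the range unchanged and makes every increment uniformly distributed on the sphere.
\end{proof}

\begin{thebibliography}{99}\small

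\bibitem{Alon} N. Alon, Problems and results in extremal combinatorics I, \emph{Discrete Math.} \textbf{273} (2003), 31--53.

\bibitem{AK} N. Alon and B. Klartag, Optimal compression of approximate inner products and dimension reduction, arXiv:1610.00239.

\bibitem{BNU} D. Bilyk, S. Neumayer and T. Ullrich, The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$, arXiv:2611.09495.

\bibitem{BBI} D. Burago, Yu. Burago and S. Ivanov, \emph{A Course in Metric Geometry}, Amer. Math. Soc., 2001.

\bibitem{DTU} D. D\~ung, V. N. Temlyakov and T. Ullrich, \emph{Hyperbolic Cross Approximation}, Birkh\"auser, 2018; arXiv:1601.03978.

\bibitem{Glu} E. D. Gluskin, On a problem concerning diameters, \emph{Dokl. Akad. Nauk SSSR} \textbf{219} (1974), 527--530.

\bibitem{GK} L.-A. Gottlieb and R. Krauthgamer, A nonlinear approach to dimension reduction, arXiv:0907.5477.

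\bibitem{Hau} D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, \emph{J. Combin. Theory Ser. A} \textbf{69} (1995), 217--232.

\bibitem{Jain} V. Jain, The sharp dimension bound in the Johnson--Lindenstrauss lemma, arXiv:2608.13782.

\bibitem{JMM} B. Jin, A. Marynych and I. Molchanov, Set-indexed and multiple sums in high dimensions, arXiv:2605.15783.

\bibitem{KM} Z. Kabluchko and A. Marynych, Random walks in the high-dimensional limit I: The Wiener spiral, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{60} (2024), 2945--2974.

\bibitem{Kah} J.-P. Kahane, H\'elices et quasi-h\'elices, in \emph{Mathematical Analysis and Applications, Part B}, Academic Press, 1981, 417--433.

\bibitem{Kas} B. S. Kashin, The diameters of octahedra, \emph{Uspekhi Mat. Nauk} \textbf{30} (1975), no.~4, 251--252.

\bibitem{Kha} C. G. Khatri, On certain inequalities for normal distributions and their applications to simultaneous confidence bounds, \emph{Ann. Math. Statist.} \textbf{38} (1967), 1853--1867.

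\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed., Cambridge Univ. Press, 1997.

\bibitem{MWW} J. Matou\v sek, E. Welzl and L. Wernisch, Discrepancy and approximations for bounded VC-dimension, \emph{Combinatorica} \textbf{13} (1993), 455--466.

\bibitem{Mau} B. Maurey, Some deviation inequalities, \emph{Geom. Funct. Anal.} \textbf{1} (1991), 188--197.

\bibitem{Rot} T. Rothvoss, Constructive discrepancy minimization for convex sets, \emph{SIAM J. Comput.} \textbf{46} (2017), 224--234.

\bibitem{Sid} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions, \emph{J. Amer. Statist. Assoc.} \textbf{62} (1967), 626--633.

\bibitem{Tal} M. Talagrand, Approximating a helix in finitely many dimensions, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{28} (1992), 355--363.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge Univ. Press, 2018.

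\end{thebibliography}

\end{document}
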